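# Multi-Armed Bandits with Endogenous Learning Curves: A One-Round Proof of the L-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

Many options improve as they are used. A surgical team, for example, becomes more successful with practice, so its early outcomes understate its potential. For such problems Tang, Li, Scheller-Wolf, and Tayur introduced L-UCB, an upper confidence bound (UCB) algorithm that admits nonlinear and biased estimators, and proved a logarithmic regret bound. We give a simpler, self-contained proof of their main theorem. Earlier proofs add up failure probabilities over all rounds and all sample sizes. We inspect one round, the last in which a suboptimal arm is pulled, and take the expectation of one series. The leading term of the bound is unchanged, and its additive constant falls from $2\zeta(1.24)\approx 9.52$ to $5$. The underlying inequality holds on every sample path for all horizons at once.

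*Key words:* multi-armed bandit, upper confidence bound algorithms, learning curves, biased estimators, pathwise analysis

## 1. Introduction

Practice changes performance. A planner who assigns difficult operations to transplant centers must therefore judge each center by the level it will eventually reach, and the average of its past outcomes may estimate that level poorly. Tang et al. (manuscript) model this as a multi-armed bandit (MAB) with a learning curve in each arm. Their L-UCB algorithm accepts any estimator that has bounded differences and small bias. Their main result, Theorem 1, bounds the expected number of pulls of a suboptimal arm $a$ in $t$ rounds by

$$\frac{8\log t}{C_a\Delta_a^2}+2\zeta(1.24), \tag{1}$$

where $\Delta_a$ is the arm's gap and $C_a$ measures the stability of its estimator. A regret bound follows by summing over arms.

Our proof has two ingredients:

- **One round.** Suppose arm $a$ has been pulled too often, most recently in round $\tau$. Then a standardized estimation error $Z$ in that round satisfies $\exp(\frac{15}{8}Z^2)\ge\tau^3$.
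- **One series.** Add the variables $\exp(\frac{15}{8}Z^2)$ over all sample sizes $n$, with weights of order $n^{-2}$. The sum has expectation at most $4$. The term just found is alone at least $\tau$, and $\tau$ is at least the number of pulls.

Section 2 reviews earlier proofs and the sources of our tools. Section 3 sets up the model. Section 4 states the theorem, compares the proofs, and explains three conventions without which the original statement would be false. Section 5 gives extensions, and Section 6 concludes. The Electronic Companion contains complete proofs, including that of the one concentration estimate we use.

## 2. Literature Review

Three lines of work bear on this paper: a) analyses of anytime UCB; b) pathwise arguments; and c) exponential moments.

**Analyses of anytime UCB.** Tang et al. adapt the proof of Auer et al. (2002), which sums over the round and two sample sizes. The simplest earlier proof we know that adapts to L-UCB is that of Bubeck and Cesa-Bianchi (2012, Theorem 2.1), which sums over the round and one sample size. Liu et al. (2026) follow a similar round-by-round scheme for model-based estimators. Audibert et al. (2009) bound the tail of the number of pulls, using, as we do, that the round number exceeds the sample counts. We keep the comparison of two indices due to Auer et al., but apply it only once.

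**Pathwise arguments.** When the confidence radius is tuned to a known horizon $t$, one can discard a bad event of probability $O(1/t)$ and reason deterministically (Slivkins 2019; Lattimore and Szepesvári 2020, Chapter 7; Krishnamurthy 2025). These short proofs do not give (1). L-UCB uses the current round in its radius, so the chance that an early interval fails does not shrink with $t$. Looking at an arm's last pull is an established device; see Slivkins (2019) and, for an anytime policy, Simchi-Levi et al. (2023). Ren and Zhang (2024), among others, summarize the best arm's history by one random variable, its smallest index.

**Exponential moments.** Our Lemma 1 is classical. It combines the arguments of Hoeffding (1963) and McDiarmid (1989) with a Gaussian integral (see Wainwright 2019, Theorem 2.6). Dominating a random sequence by an integrable weighted series is also standard (see, e.g., Kloeden and Neuenkirch 2007). Our contribution is to use such a series to bound the time of the last pull, which removes the sum over rounds. We have not seen this argument elsewhere.

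## 3. Problem Formulation and Model Setup

### 3.1. The Multi-Armed Bandit Model

There is a finite set $\mathcal A$ of arms. Arm $a$ has a fixed unknown aptitude $\alpha_a$. Its $n$th pull yields a reward $r_a^{(n)}$ with finite mean $\theta_{a,n}$, and the sequence $(\theta_{a,n})_{n\ge1}$ is its learning curve. The rewards are independent but need not be identically distributed. They are defined for every $n$, whether or not the $n$th pull takes place.

Let $a^*$ be the arm of largest aptitude, and let $\Delta_a:=\alpha_{a^*}-\alpha_a>0$ for $a\ne a^*$. We write $T_a(t)$ for the number of pulls of $a$ in rounds $1,\dots,t$.

### 3.2. Regret

Regret is measured against always pulling $a^*$ (Section 4.4 discusses this benchmark):

$$R(t):=\sum_{n=1}^{t}r_{a^*}^{(n)}-\sum_{a\in\mathcal A}\sum_{n=1}^{T_a(t)}r_a^{(n)}.$$

Fix constants $\underline r_a\le\bar r_{a^*}$ with $\theta_{a,n}\ge\underline r_a$ and $\theta_{a^*,n}\le\bar r_{a^*}$ for all $n$. Bounds on the rewards themselves are a special case.

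## 4. L-UCB Algorithm and Regret Bounds

### 4.1. The L-UCB Algorithm

**Definition 1 (Bounded differences).** *A measurable function $f(x_1,\dots,x_n)$ has difference bounds $w_1,\dots,w_n<\infty$ if changing $x_i$ alone changes $f$ by at most $w_i$, for each $i$.*

The estimator $\hat\alpha_{a,n}$ is a function of $r_a^{(1)},\dots,r_a^{(n)}$ with difference bounds $w_{a,n}^{(1)},\dots,w_{a,n}^{(n)}$, not all zero. Put

$$\sigma_{a,n}^2:=\sum_{i=1}^n\big(w_{a,n}^{(i)}\big)^2,\qquad C_{a,n}:=\frac1{n\sigma_{a,n}^2},\qquad C_a:=\inf_n C_{a,n}.$$

The confidence radius in round $\tau$ is

$$\delta_{a,\tau,n}:=\sqrt{\frac{2\log\tau}{nC_{a,n}}}=\sigma_{a,n}\sqrt{2\log\tau}.$$

Following Section 4.2 of Tang et al., we assume that each arm has an integer $m_a\ge1$ such that

$$\big|\mathbb E\hat\alpha_{a,n}-\alpha_a\big|\le\frac1{10}\sqrt{\frac{2\log n}{nC_{a,n}}}\qquad\text{for all }n\ge m_a. \tag{2}$$

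**Algorithm 1: L-UCB (Tang et al.)**

1. Begin with $m_a$ pulls of every arm $a$.
2. In each later round $\tau$, pull an arm maximizing $\hat\alpha_{a,n}+\delta_{a,\tau,n}$, where $n=T_a(\tau-1)$. Ties may be broken by any rule that does not look ahead.

### 4.2. L-UCB Regret Bounds

**Lemma 1 (Exponential moment).** *Let $X_1,\dots,X_n$ be independent, and let $f$ have difference bounds $w_i$ with $\sigma^2:=\sum_iw_i^2>0$. Put $Z:=(f(X)-\mathbb Ef(X))/\sigma$. Then*

$$\mathbb E\,e^{cZ^2}\le(1-c/2)^{-1/2}\qquad\text{for }0\le c<2.$$

*In particular, $\mathbb E\exp(\frac{15}{8}Z^2)\le4$.*

**Theorem 1.** *Assume (2) for every arm. For each $a\ne a^*$, suppose $C_a>0$ and put $u_a(t):=8\log t/(C_a\Delta_a^2)$.*

*(a) For each $a\ne a^*$ there is a random variable $W_a\ge0$ with $\mathbb EW_a\le4$ such that, on every sample path of L-UCB and for all $t\ge1$,*

$$T_a(t)\le\max\{m_a,\ u_a(t)+1,\ W_a\}. \tag{3}$$

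*Consequently,*

$$\mathbb E[T_a(t)]\le\max\{m_a,\ u_a(t)+1\}+4. \tag{4}$$

*(b) For all $t\ge1$,*

$$\mathbb E[R(t)]\le\sum_{a\ne a^*}(\bar r_{a^*}-\underline r_a)\big(\max\{m_a,\ u_a(t)+1\}+4\big). \tag{5}$$

When the bias condition holds at every sample size, we may take $m_a=1$, and (4) reads

$$\mathbb E[T_a(t)]\le\frac{8\log t}{C_a\Delta_a^2}+5.$$

Since $5<2\zeta(1.24)$, this gives both conclusions, (9) and (10), of Theorem 1 of Tang et al.

### 4.3. Comparison with Earlier Proofs

All three proofs in Table 1 rest on a bound for a moment generating function and on the comparison of two indices.

| Step | Auer et al.; Tang et al. | Bubeck and Cesa-Bianchi | This paper |
|---|---|---|---|
| Use of the generating function | Chernoff bound | Chernoff bound | Gaussian integral |
| Rounds examined | All | All | One |
| $T_a(t)$ split into indicators | Yes | Yes | No |
| Summation | Triple | Double | Single, telescoping |

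**Table 1. Steps in the three proofs.**

Our series does the work of the union bound over sample sizes. The decomposition into indicators and the summation over rounds disappear. The bias is handled by one triangle inequality.

### 4.4. The Scope of the Statement

The original theorem leaves three conventions implicit. We adopt the ones its proof uses, and none of them can be dropped.

**Initialization.** After initialization, $T_a(t)\ge m_a$, so (1) cannot hold for arbitrary $m_a$. The original proof treats every pull beyond the threshold $u_a(t)$ as chosen by the index, which presupposes $m_a\le u_a(t)+1$. Our bound (4) covers every $m_a$, and implies (1) whenever $m_a\le u_a(t)+5$.

**The bias constant.** The original theorem repeats the bias condition with $C_a$ in place of $C_{a,n}$, whereas its algorithm and its proof use (2). If the index also uses $C_a$, our theorem applies directly: enlarge the difference bounds until $C_{a,n}=C_a$ for all $n$. If the index uses $C_{a,n}$, condition (2) must be retained.

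**Example 1 (Mismatched constants).** Rewards lie in $\{0,1\}$. Arm 1 always pays $\alpha_1=1$, and arm 2 always pays $\alpha_2=0$. Use sample means, $m_a=1$, and $C_{a,n}=1$, with two exceptions: subtract $4$ from $\hat\alpha_{1,2}$, and take the valid but loose value $C_{1,1}=10^{-4}$. The bias condition with $C_a$ holds, because $4\le10\sqrt{\log2}$. After two pulls, however, arm 1 has index $-3+\sqrt{\log\tau}$, which is negative for $\tau\le100$. Arm 2 has a positive index. Thus $T_2(100)\ge98$, whereas (1) is less than $47$.

**The benchmark.** Tang et al. define regret against the best full-information policy for horizon $t$, and identify that policy with always pulling $a^*$ when $t$ is large. Their proof, in its display (EC.3), uses the latter benchmark. For nondecreasing learning curves with limits $\alpha_a$, the two benchmarks have equal expected reward for all sufficiently large $t$ (Section EC.1.3). At shorter horizons the bound can fail against the former.

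**Example 2 (A slow learner).** Rewards are Bernoulli. Arm 1 has $\alpha_1=1$ and mean $g(n)$, where $g(n)=1/4$ for $n\le N$ and $g(n)=1$ afterward. It uses the unbiased estimator $\frac1n\sum_{i\le n} r_1^{(i)}/g(i)$, with $C_{1,n}=1/16$. Arm 2 has constant mean $\alpha_2=1/2$ and uses the sample mean, with $C_{2,n}=1$. Take $m_a=1$. By (4), $\mathbb E[T_2(N)]\le32\log N+5$. The expected regret at time $N$ against always pulling arm 2 is therefore at least $(N-32\log N-5)/4$. For large $N$ this exceeds the original regret bound, which is at most $32\log N+10$.

## 5. Extensions

### 5.1. General Thresholds

The proof uses $C_a$ only to deduce $2\delta_{a,\tau,n}\le\Delta_a$ for $u_a(t)<n<\tau\le t$. Any nonnegative threshold with this property can replace $u_a(t)$. The bias of arm $a$ then needs to be at most $\delta_{a,\tau,n}/10$ only in that range. This yields the alternative statement, Theorem EC.1, of Tang et al. As in their proof, the bias condition on $a^*$ is needed at all sample sizes after initialization.

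### 5.2. Delayed Feedback

If some outcomes are temporarily replaced by predictions, the algorithm works with perturbed estimates.

**Corollary 1.** *Suppose that in each round $\tau$ after initialization, the estimate used for each arm $j$ is within $\delta_{j,\tau,n}/40$ of $\hat\alpha_{j,n}$, where $n=T_j(\tau-1)$. Then Theorem 1 holds with $7$ in place of $4$.*

This is the error condition used in the proof of Corollary 1 of Tang et al. For $m_a=1$, their additive constant $2\zeta(1.063)\approx32.9$ becomes $8$.

## 6. Concluding Remarks

The L-UCB bound follows from the last pull of each suboptimal arm and one exponential moment. Because $W_a$ does not depend on $t$, inequality (3) also holds at horizons chosen after seeing the data. Part (a) uses independence and bounded differences only through Lemma 1, so it extends to any estimators that satisfy (2) and the same moment bound. We have not treated the fairness-constrained algorithm FL-UCB, which is the subject of a separate theorem of Tang et al.

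# Electronic Companion

## EC.1. Proofs for Section 4

### EC.1.1. Proof of Lemma 1

Let $Y$ have mean zero and lie in an interval of length $w$, and put $\psi(\lambda):=\log\mathbb Ee^{\lambda Y}$. Then $\psi(0)=\psi'(0)=0$. Also, $\psi''(\lambda)$ is the variance of $Y$ under a tilted law on the same interval, so it is at most $w^2/4$. Hence $\mathbb Ee^{\lambda Y}\le e^{\lambda^2w^2/8}$ for all real $\lambda$.

Now $f(X)-\mathbb Ef(X)$ is the sum of the increments

$$\mathbb E[f(X)\mid X_1,\dots,X_i]-\mathbb E[f(X)\mid X_1,\dots,X_{i-1}].$$

Given $X_1,\dots,X_{i-1}$, the $i$th increment has mean zero and, by independence, lies in an interval of length $w_i$. Applying the first paragraph conditionally for $i=n,\dots,1$ gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/8}$.

Finally, let $G$ be a standard normal variable independent of $Z$. By Tonelli's theorem,

$$\mathbb Ee^{cZ^2}=\mathbb Ee^{\sqrt{2c}\,GZ}\le\mathbb Ee^{cG^2/4}=(1-c/2)^{-1/2}.\qquad\blacksquare$$

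### EC.1.2. Proof of Theorem 1

**(a)** Put $Z_{j,n}:=(\hat\alpha_{j,n}-\mathbb E\hat\alpha_{j,n})/\sigma_{j,n}$ and

$$W_a:=\sum_{n\ge1}\frac{\exp(\frac{15}{8}Z_{a,n}^2)+\exp(\frac{15}{8}Z_{a^*,n}^2)}{(n+1)(n+2)}.$$

The weights telescope to $1/2$, so Lemma 1 gives $\mathbb EW_a\le4$.

Suppose $T_a(t)>\max\{m_a,u_a(t)+1\}$. Let $\tau$ be the last round up to $t$ in which $a$ is pulled. For $j\in\{a,a^*\}$, write $n_j:=T_j(\tau-1)$ and $\delta_j:=\delta_{j,\tau,n_j}$. Round $\tau$ comes after initialization, so $n_j\ge m_j\ge1$. Since $n_a+n_{a^*}<\tau$, we also have $n_j+2\le\tau$.

From $n_a=T_a(t)-1>u_a(t)$ we get $\Delta_a\ge2\delta_a$. The index of $a$ in round $\tau$ is at least that of $a^*$, so

$$(\hat\alpha_{a,n_a}-\alpha_a)+(\alpha_{a^*}-\hat\alpha_{a^*,n_{a^*}})\ \ge\ \Delta_a-\delta_a+\delta_{a^*}\ \ge\ \delta_a+\delta_{a^*}.$$

Thus $|\hat\alpha_{j,n_j}-\alpha_j|\ge\delta_j$ for one of the two arms $j$. By (2), its bias is at most $\delta_j/10$ in absolute value, so $|Z_{j,n_j}|\ge\frac9{10}\sqrt{2\log\tau}$. Keep only this term of $W_a$. Since $\frac{15}{8}\cdot\frac{81}{50}>3$,

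$$W_a\ \ge\ \frac{\tau^3}{(n_j+1)(n_j+2)}\ \ge\ \tau\ \ge\ T_a(t).$$

This proves (3), and taking expectations gives (4).

**(b)** Put $F_a(n):=\sum_{i\le n}\theta_{a,i}$. The decision to make the $n$th pull of $a$ precedes its reward, so the event $\{T_a(t)\ge n\}$ is independent of $r_a^{(n)}$. The expected total reward is therefore $\mathbb E\sum_aF_a(T_a(t))$. Since $t-T_{a^*}(t)=\sum_{a\ne a^*}T_a(t)$,

$$\mathbb E[R(t)]=\mathbb E\Big[F_{a^*}(t)-F_{a^*}(T_{a^*}(t))-\sum_{a\ne a^*}F_a(T_a(t))\Big]\le\sum_{a\ne a^*}(\bar r_{a^*}-\underline r_a)\,\mathbb E[T_a(t)].$$

Substituting (4) gives (5). $\blacksquare$

### EC.1.3. The Two Benchmarks in Section 4.4

This observation is known for improving bandits (Heidari et al. 2016) and is not used in the proof of Theorem 1. Suppose each $\theta_{a,n}$ is nondecreasing in $n$ with limit $\alpha_a$. Then $F_a(n)\le\frac ntF_a(t)$ for $n\le t$, so every policy has expected reward

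$$\mathbb E\sum_aF_a(T_a(t))\le\max_aF_a(t).$$

Because $F_a(t)/t\to\alpha_a$, the maximum equals $F_{a^*}(t)$ for all sufficiently large $t$. Always pulling $a^*$ attains this value. $\blacksquare$

## EC.2. Proof of Corollary 1

Define $W_a$ with $c=96/49$ in place of $15/8$. Lemma 1 gives $\mathbb EW_a\le(1-48/49)^{-1/2}=7$. The comparison of indices in Section EC.1.2 now shows that the perturbed estimate of some $j\in\{a,a^*\}$ differs from $\alpha_j$ by at least $\delta_j$. Bias and perturbation account for at most $(\frac1{10}+\frac1{40})\delta_j=\delta_j/8$. Hence $|Z_{j,n_j}|\ge\frac78\sqrt{2\log\tau}$, that is, $cZ_{j,n_j}^2\ge3\log\tau$. As before, $W_a\ge\tau\ge T_a(t)$, and the proof of part (b) is unchanged. $\blacksquare$
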